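\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\hr}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\title{Pipelined composite subgradient methods and\\
a square-root law for deterministic multi-thread acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many rounds of $p$ simultaneous oracle calls (threads) are needed to match, up to a tolerance, the objective value that $T$ iterations of the composite subgradient method with a safe constant stepsize reach on a convex hybrid composite problem. No strong convexity or growth condition is assumed. We give a deterministic pipelined method that needs
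$\cO(T\min\{1,\beta+\sqrt{\Lambda/\min\{p,T\}}\})$
rounds. Here $\Lambda$ is logarithmic in $T$ and in the inverse relative accuracy, and $\beta\in[0,1]$ measures nonsmoothness. For $L$-smooth losses and stepsizes at most $1/L$, one has $\beta=0$, and $T$ threads compute the first $T$ proximal gradient iterates to high accuracy in $\cO(\sqrt{T\Lambda})$ rounds. We prove that the bound is optimal among deterministic methods, up to an absolute constant, when the dimension is large and the relative accuracy is at most $T^{-9}$. In the smooth case, a randomized variant improves the exponent of $p$ from $1/2$ to $2/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the convex hybrid composite optimization problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\},
\end{equation}
where $h$ has a computable prox map and $f$ has a subgradient oracle satisfying $\|f'(x)-f'(y)\|\le 2M_f+L_f\|x-y\|$. The basic algorithm for \eqref{eq:prob} is the composite subgradient (CS) method
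\begin{equation}\label{eq:CS}
x_{k+1}=\prox_{\lam h}\bigl(x_k-\lam f'(x_k)\bigr).
\end{equation}
It is the proximal gradient method when $M_f=0$, and gradient descent when also $h=0$.

Guigues, Liang and Monteiro \cite{GLM} showed that a line search version of CS, called U-CS, exploits the unknown strong convexity parameter $\mu_\phi$ of $\phi$. It needs neither restarts nor the multiple threads of \cite{RG}. They asked for accelerated methods with the same ability. But strong convexity is only one of the reasons why CS may be fast on a given instance, and CS profits from all of them without being told which one applies. The strongest form of the question therefore takes CS itself as the benchmark. We say that a point $y$ \emph{matches $T$ iterations of CS} if
\begin{equation}\label{eq:match}
\phi(y)\le\phi(x_T)+\eps .
\end{equation}
Our goal is to answer two questions.
\begin{itemize}
\item[(1)] Can CS be accelerated instance by instance? In the smooth case, can \eqref{eq:match} always be achieved in about $\sqrt T$ rounds of oracle calls?
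\item[(2)] Are multiple threads needed for this, and how does the speed-up depend on their number?
\end{itemize}

{\bf Related literature.} Three lines of work are relevant.

{\it Universal methods:} The methods of \cite{Nes} adapt to unknown smoothness. The restart scheme of \cite{RG} also adapts to unknown growth, using $\cO(\log\eps^{-1})$ threads. The overhead of restarting was reduced in \cite{WG}, and optimal single-thread methods for unknown smoothness and growth were obtained in \cite{JTZ,KVDG}. These guarantees are stated in terms of growth bounds that hold on whole regions, and not in terms of the progress of CS on the given instance. For \eqref{eq:match} on a general instance, the options we know of are to run CS for $T$ iterations or to solve \eqref{eq:prob} to accuracy $\eps$ at the worst-case cost.

{\it Parallel oracle complexity:} In sufficiently high dimension, polynomially many threads essentially do not improve the worst-case complexity of smooth or nonsmooth convex minimization \cite{Nem94,DG,BJLLS}. We show that the situation is different for the benchmark \eqref{eq:match}.

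{\it Fast time stepping:} For quadratic $f$ and $h=0$, the answer to (1) is yes with one thread, because $t^T$ is uniformly $\eta$-close on $[-1,1]$ to a polynomial of degree $\cO(\sqrt{T\log(1/\eta)})$ \cite{SV}. Related Chebyshev schemes are analyzed in \cite{EVVZ} for quadratics and their perturbations. For nonlinear dynamics there are parallel-in-time methods such as waveform relaxation, parareal and pipelined deferred correction; see \cite{Gan,LMT,CMO}. Their standard analysis under a Lipschitz assumption, which is also used in parallel sampling \cite{ACV}, gives fast convergence on time windows of length $\cO(1/L_f)$. Such a window contains only $\cO(1)$ gradient steps of size $1/L_f$. Iterations of stochastic gradient methods are parallelized in \cite{SFHY} by predicting gradients under a kernel model. We assume no such model.

{\bf Our contribution.} We answer both questions for CS with a safe constant stepsize. Below, $\beta\in[0,1]$ measures nonsmoothness and is zero for smooth $f$, $K$ is the inverse relative accuracy, and $\Lambda=\Theta(\log(T(2+K)))$; see Section~\ref{sec:main}.
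\begin{itemize}
\item[a)] A deterministic pipelined method (P-CS) with $p$ threads achieves \eqref{eq:match} in
\begin{equation}\label{eq:law}
\cO\left(T\min\left\{1,\ \beta+\sqrt{\frac{\Lambda}{\min\{p,T\}}}\right\}\right)
\end{equation}
rounds. A version with a growing number of threads needs $\cO(\beta T+\sqrt{T\Lambda})$ rounds without knowing $T$, $\beta$ or $K$.
\item[b)] If $K\ge T^9$ and the dimension is large, no deterministic method improves \eqref{eq:law} by more than an absolute constant, even when $x_T$ is an exact minimizer.
\item[c)] For $\beta=0$, a randomized method achieves \eqref{eq:match} in expectation in $\cO(T(\Lambda/p)^{2/3}+\sqrt{T\Lambda})$ rounds. It is polynomially faster than every deterministic method for a range of $p$.
\end{itemize}
Thus, in the regime of b), the best deterministic speed-up of gradient descent with $\Lambda\le p\le T$ threads is of order $\sqrt{p/\Lambda}$. Threads can be avoided when adapting to $\mu_\phi$, but a deterministic method needs them to accelerate CS on every instance.

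The proofs use several known ideas. Treating a whole trajectory as the solution of one convex problem goes back at least to \cite{BE}. Our sweeps combine the three sequences of accelerated methods, as extended to monotone problems in \cite{CLO}, with prediction from past gradients \cite{Pop} and pipelining \cite{CMO}. The randomized variant uses the negative momentum of \cite{AZ,KHR}. The lower bound uses resisting oracles \cite{NY}, smoothing \cite{GN}, the placement of information in components that have not been queried \cite{WS}, and the classical fact that many small-angle projections rotate a vector with little loss (see, e.g., \cite{KP}). To our knowledge, the contraction estimate of Theorem~\ref{thm:chain} and the adversary of Section~\ref{sec:lower} are new.

{\bf Organization of the paper.} Subsection~\ref{subsec:not} fixes notation. Section~\ref{sec:main} states the methods and the main theorems. Section~\ref{sec:chain} analyzes pipelining for general chains of convex gradient steps. Section~\ref{sec:upper} derives the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} lists open questions. Appendix~\ref{sec:app} contains two deferred proofs.

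\subsection{Basic definitions and notation}\label{subsec:not}

Norms are Euclidean, logarithms are natural, and $[t]_+:=\max\{t,0\}$. All constants hidden in $\cO$, $\Omega$ and $\Theta$ are absolute, and $\tilde\cO$ also hides logarithms. For a convex function $\psi$ with a subgradient oracle $\psi'$, let
\[
\ell_\psi(y;x):=\psi(x)+\inner{\psi'(x)}{y-x},\qquad D_\psi(y;x):=\psi(y)-\ell_\psi(y;x)\ge0 .
\]
For a proper closed convex $P$, the Moreau envelope $e_P(x)$ and the point $\prox_P(x)$ are the optimal value and the minimizer of $P(\cdot)+\|\cdot-x\|^2/2$. The function $e_P$ is convex, and its gradient $x-\prox_P(x)$ is $1$-Lipschitz. We will use the following immediate fact.
\begin{itemize}
\item[(M)] If $\tilde P\le P$ and the two functions agree at $\prox_{\tilde P}(x)$, then $\prox_P(x)=\prox_{\tilde P}(x)$ and $e_P(x)=e_{\tilde P}(x)$.
\end{itemize}

An \emph{oracle call} returns $(f(x),f'(x))$, or $h(x)$, or $\prox_{th}(x)$, for a chosen $x\in\R^n$ and $t>0$. A \emph{$p$-thread method} works in one or more rounds. In each round it makes at most $p$ oracle calls, chosen using the answers from earlier rounds. Other computations are not counted.

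\section{Pipelined composite subgradient methods}\label{sec:main}

This section describes the methods and states the main results. The proofs are given in Sections~\ref{sec:upper} and~\ref{sec:lower}. Given $x_0\in\R^n$, $\lam>0$ and $\eps>0$, we assume that:
\begin{itemize}
\item[(A1)] $f:\R^n\to\R$ is convex with a subgradient oracle $f':\R^n\to\R^n$, and $h$ is proper, closed and convex;
\item[(A2)] for some $M_f,L_f\ge0$, we have $\|f'(x)-f'(y)\|\le2M_f+L_f\|x-y\|$ for all $x,y\in\R^n$;
\item[(A3)] problem \eqref{eq:prob} has an optimal solution $x_*$ with $\|x_0-x_*\|\le d_0$;
\item[(A4)] $\lam L_f\le1$ and $4\lam M_f^2\le\beta\eps(1-\lam L_f)$ for some $\beta\in[0,1]$.
\end{itemize}
Unlike \cite{GLM}, we require (A2) on all of $\R^n$. Condition (A4) with $\beta=1$ reads $\lam\le\eps/(4M_f^2+\eps L_f)$. This is the condition of \cite[Lemma 2.1]{GLM} under which U-CS, with its parameter $\chi$ set to zero, never backtracks and hence reduces to \eqref{eq:CS}. If $\lam L_f\le1/2$ and $8\lam M_f^2\le\eps$, one can take $\beta=8\lam M_f^2/\eps$. If $M_f=0$ and $\lam L_f\le1$, one can take $\beta=0$. For an integer $T\ge1$, define
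\begin{equation}\label{eq:K}
K:=\frac{d_0^2}{\lam\eps},\qquad \Lambda:=\left\lceil\log\bigl(8T^4(1+K)\bigr)\right\rceil .
\end{equation}

By (A2), (A4) and the inequality between the arithmetic and geometric means,
\begin{equation}\label{eq:upper}
D_f(y;x)\le2M_f\|y-x\|+\frac{L_f}2\|y-x\|^2\le\frac{\|y-x\|^2}{2\lam}+\frac{\beta\eps}2 .
\end{equation}
The point $x^+=\prox_{\lam h}(x-\lam f'(x))$ minimizes the $\lam^{-1}$-strongly convex function $\ell_f(\cdot;x)+h+\|\cdot-x\|^2/(2\lam)$. Hence \eqref{eq:upper} gives
\begin{equation}\label{eq:step}
2\lam[\phi(x^+)-\phi(u)]\le\|x-u\|^2-\|x^+-u\|^2+\beta\lam\eps\qquad\forall u\in\operatorname{dom}h .
\end{equation}

\subsection{A deterministic pipelined method}\label{subsec:PCS}

We first write CS as a chain of gradient steps
\begin{equation}\label{eq:chain}
\xi_{k+1}=\xi_k-\psi_k'(\xi_k),\qquad k=0,\dots,N-1 .
\end{equation}
The \emph{CS chain} has $\xi_0=x_0$, $\psi_k=\lam f$ for even $k$, and $\psi_k=e_{\lam h}$ for odd $k$. Then $\xi_{2k}=x_k$, and evaluating any $\psi_k'$ takes one oracle call.

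The next procedure improves a guess $(y_k)$ of the whole trajectory $(\xi_k)$ by repeated sweeps. Each sweep handles $b$ steps per round, and many sweeps run at once.

\hr
Pipelined sweeps PS$(N,b,\sigma,S)$
\hr
\noindent{\bf Input:} a chain \eqref{eq:chain}, integers $b,S\ge1$, a weight $\sigma\in(0,1)$, guesses $y_0^0,\dots,y_N^0$, and the vectors $g_k^0=\psi_k'(y_k^0)$ for $k<N$.
\begin{itemize}
\item[0.] Split $\{0,\dots,N-1\}$ into consecutive blocks of $b$ indices (the last may be shorter), numbered $j=1,\dots,\lceil N/b\rceil$. Set $z_0^i=\xi_0$ for $i=1,\dots,S$.
\item[1.] For every sweep $i\le S$ and every block $j$, perform the following task $(i,j)$ in round $i+j-1$. Let $k_0$ be the first index of the block. For all $k$ in the block, compute in parallel
\begin{equation}\label{eq:q}
q_k^i=(1-\sigma)y_k^{i-1}+\sigma\Bigl(z_{k_0}^i-\sum_{l=k_0}^{k-1}g_l^{i-1}\Bigr),\qquad g_k^i=\psi_k'(q_k^i),
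\end{equation}
and then set
\begin{equation}\label{eq:zy}
z_{k+1}^i=z_k^i-g_k^i,\qquad y_k^i=(1-\sigma)y_k^{i-1}+\sigma z_k^i .
\end{equation}
In the last block, define $y_N^i$ by the same formula.
\end{itemize}
{\bf Output:} $y_0^S,\dots,y_N^S$.
\hr

Task $(i,j)$ only needs the results of tasks $(i-1,j)$ and $(i,j-1)$. So PS is well defined, takes $S+\lceil N/b\rceil-1$ rounds, and uses at most $bS$ threads. For the CS chain we always use the guesses
\begin{equation}\label{eq:guess}
y_k^0=\xi_0\quad(k\text{ even}),\qquad y_k^0=\xi_1\quad(k\text{ odd}).
\end{equation}
These guesses and all the vectors $g_k^0$ are available after two rounds.

To pass from distances to objective values, we use a standard accelerated composite gradient (ACG) method with capped weights; see \cite{Lan,Nes}. It takes $2J$ rounds on one thread.

\hr
ACG$(u_0,b,J)$
\hr
\noindent Set $A_0=0$ and $\bar u_0=u_0$. For $j=1,\dots,J$, let $a_j=\min\{j,2b\}/4$, $A_j=A_{j-1}+a_j$, and
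\[
\tilde u_j=\frac{A_{j-1}\bar u_{j-1}+a_ju_{j-1}}{A_j},\quad
u_j=\prox_{\lam a_jh}\bigl(u_{j-1}-\lam a_jf'(\tilde u_j)\bigr),\quad
\bar u_j=\frac{A_{j-1}\bar u_{j-1}+a_ju_j}{A_j}.
\]
{\bf Output:} $\bar u_J$.
\hr

P-CS runs the two procedures in turn.

\hr
P-CS$(x_0,\lam,\beta,\Lambda,T,p)$
\hr
\begin{itemize}
\item[0.] Set $b=\bigl\lfloor\min\{1/\beta,\sqrt{\min\{p,T\}/(2\Lambda)}\}\bigr\rfloor$, where $1/0=\infty$. If $b=0$, run CS and output $x_T$.
\item[1.] Apply PS$(2T,b,1/(2b),S)$ with $S=2b\Lambda$ to the CS chain.
\item[2.] Output ACG$(y_{2T}^S,b,\lceil80T/b\rceil)$.
\end{itemize}
\hr

\begin{theorem}\label{thm:PCS}
Assume (A1)--(A4). For all integers $T,p\ge1$, P-CS is a $p$-thread method, its output satisfies \eqref{eq:match}, and its number of rounds is bounded by \eqref{eq:law}. If $\beta=0$, it also computes each of $x_1,\dots,x_T$ to within distance $\sqrt{\lam\eps}$.
\end{theorem}

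P-CS uses no function values. Apart from oracle calls, a round consists of $\cO(p)$ vector operations, and the sums in \eqref{eq:q} and \eqref{eq:zy} are prefix sums of parallel depth $\cO(\log(2b))$. So the speed-up does not rely on hidden sequential work.

If the number of threads may grow, then $T$, $\beta$ and $d_0$ need not be known.

\hr
U-P-CS$(x_0,\lam)$
\hr
\noindent For $R=1,2,4,\dots$, perform the following stage.
\begin{itemize}
\item[1.] For all $b\in\{1,2,4,\dots,R\}$ in parallel, apply PS$(2bR,b,1/(2b),R)$ to the CS chain, and then run ACG$(y_{2k}^R,b,80R)$ for all $1\le k\le bR$ in parallel.
\item[2.] Compute $x_1,\dots,x_R$ by CS. Evaluate $\phi$ at these points and at the outputs of step 1, and record the best point found so far.
\end{itemize}
\hr

\begin{theorem}\label{thm:univ}
Assume (A1)--(A4). U-P-CS uses $\cO(r^2)$ threads in round $r$. For every $T\ge1$, its recorded point satisfies \eqref{eq:match} after $\cO(\min\{T,\ \beta T+\sqrt{T\Lambda}\})$ rounds.
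\end{theorem}

Theorem~\ref{thm:univ} converts any bound for CS into a bound for U-P-CS. For example, let $\mu_\phi>0$. While $\phi(x_k)-\phi_*>\eps$, inequality \eqref{eq:step} gives
\[
\|x_{k-1}-x_*\|^2-\|x_k-x_*\|^2\ge\lam\max\{\eps,\ \mu_\phi\|x_k-x_*\|^2/2\},
\]
so CS finds an $\eps$-solution in $T=\tilde\cO(1+1/(\lam\mu_\phi))$ iterations. With $\lam=\eps/(8M_f^2+2\eps L_f)$, U-P-CS then finds a $2\eps$-solution in
\[
\tilde\cO\left(1+\frac{M_f^2}{\mu_\phi\eps}+\sqrt{\frac{L_f}{\mu_\phi}}\right)
\]
rounds. Bounds of this type are also attained with one thread \cite{JTZ,KVDG}. The point of Theorem~\ref{thm:univ} is that it does not ask why $T$ is small.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $\lam,\eps,d_0>0$ and $\beta\in[0,1]$. Let $T,p,R,n$ be positive integers with $K\ge T^9$, $n\ge T(p+T)$ and
\begin{equation}\label{eq:Rsmall}
R\le\frac{T}{1080}\min\left\{1,\ \beta+\sqrt{\frac{\log K}{\min\{p,T\}}}\right\}.
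\end{equation}
Consider any deterministic $p$-thread method that stops after $R$ rounds. It may depend on all these parameters. Then there is an instance on $\R^n$ with $h=0$ that satisfies (A1)--(A4), such that $x_T$ is an optimal solution and the output $y$ of the method has $\phi(y)>\phi_*+\eps$.
\end{theorem}

Three consequences are worth stating. First, $\Lambda=\Theta(\log K)$ when $K\ge T^9$ and $T\ge2$. So \eqref{eq:law} is the deterministic complexity of \eqref{eq:match} in this regime, including its logarithmic factor. Second, $\cO(\log K)$ threads, which is the budget of the parallel scheme in \cite{RG}, guarantee no more than a constant speed-up. Third, for $\beta=0$ and $\Lambda\le T$, reaching $\cO(\sqrt{T\Lambda})$ rounds deterministically requires $\Omega(T)$ threads unless $\Lambda=\Omega(T)$, and more than $T$ threads do not help.

\subsection{A randomized pipelined method}

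The restriction to deterministic methods in Theorem~\ref{thm:lower} cannot be removed. Subsection~\ref{subsec:rand} describes a variant of PS that evaluates only $2\sqrt b$ randomly chosen gradients in each task. It gives the following result.

\begin{theorem}\label{thm:rand}
Assume (A1)--(A4) with $\beta=0$. For all integers $T,p\ge1$, there is a randomized $p$-thread method with input $(x_0,\lam,\Lambda,T,p)$ that always stops after
\[
\cO\left(\min\left\{T,\ T\left(\frac\Lambda p\right)^{2/3}+\sqrt{T\Lambda}\right\}\right)
\]
rounds and whose output $y$ satisfies $\E\,[\phi(y)-\phi(x_T)]_+\le\eps$.
\end{theorem}

For example, let $K=T^9$ and $p=\lceil T^{3/4}\rceil$. Then the randomized method takes $\tilde\cO(T^{1/2})$ rounds, while deterministic methods need $\Omega(T^{5/8})$ rounds in high dimension.

\section{A framework for chains of convex gradient steps}\label{sec:chain}

This section analyzes PS for a general chain \eqref{eq:chain}, in which the functions $\psi_k$ may be unrelated to each other. We write $D_k:=D_{\psi_k}$ and assume the following inexact smoothness condition, in the sense of \cite{DGN}.
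\begin{itemize}
\item[(C)] Each $\psi_k:\R^n\to\R$ is convex, and there are $\rho\in(0,1]$ and $\delta\ge0$ such that $D_k(y;x)\le\rho\|y-x\|^2/2+\delta$ for all $k$, $x$ and $y$.
\end{itemize}

\begin{theorem}\label{thm:chain}
Assume (C) and $\sigma\le\min\{1/2,\,1/(2\rho b)\}$. Then the output of PS satisfies, for every $k\le N$,
\begin{equation}\label{eq:chainbound}
\|y_k^S-\xi_k\|^2\le(1-\sigma)^S\sum_{l=0}^k\|y_l^0-\xi_l\|^2+\frac{8k\delta}\sigma .
\end{equation}
\end{theorem}

The contraction factor does not depend on the length of the chain. With $\rho=1$, a sweep crosses the chain in about $N/b$ rounds, and $\cO(b)$ sweeps halve the first term in \eqref{eq:chainbound}. Since the sweeps overlap in time, these two costs add. This is the source of the square root.

The theorem is not limited to CS. Let $\delta=0$ and $\eta\in(0,1/2)$, and take
\[
b=\left\lceil\max\left\{1/\rho,\sqrt{N/(\rho\log\eta^{-1})}\right\}\right\rceil,\qquad \sigma=1/(2\rho b).
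\]
Then $(1-\sigma)^S\le\eta$ is reached in $\cO(\sqrt{\rho N\log\eta^{-1}}+\log\eta^{-1})$ rounds. For steps of size $\lam\le1/L$ on convex $L$-smooth functions, $\rho N=L\lam N$ is $L$ times the total stepsize, however small $\lam$ is. This covers Euler discretizations of gradient flows and incremental gradient methods. Once the random choices are drawn, it also covers stochastic gradient descent with convex $L$-smooth sample losses, and Langevin iterations, whose noise is a linear term in $\psi_k$.

\subsection{Proof of Theorem \ref{thm:chain}}

\begin{lemma}\label{lem:basic}
Under (C), the following statements hold for every $k$:
\begin{itemize}
\item[a)] $\|\psi_k'(y)-\psi_k'(x)\|^2\le2\rho[D_k(y;x)+\delta]$ for all $x,y$;
\item[b)] for all $x,q,u$, we have $D_k(u;x)-D_k(u;q)=\inner{\psi_k'(q)-\psi_k'(x)}{u-x}-D_k(x;q)$. In particular, the left-hand side is affine in $u$.
\end{itemize}
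\end{lemma}

\begin{proof}
Statement b) follows by expanding the definitions. For a), let $e=\psi_k'(y)-\psi_k'(x)$ and $u=y-e/\rho$. Then
\[
0\le D_k(u;x)=D_k(u;y)+D_k(y;x)+\inner e{u-y}\le\delta+D_k(y;x)-\frac{\|e\|^2}{2\rho}.\qedhere
\]
\end{proof}

Put $q_k^0:=y_k^0$. With sums over $0\le k<N$, define
\begin{equation}\label{eq:VUC}
V_i:=\sum_kD_k(y_k^i;\xi_k),\qquad U_i:=\sum_kD_k(y_k^{i-1};q_k^i),\qquad C_i:=\sum_kD_k(y_k^i;q_k^i).
\end{equation}
Note that $C_0=0$. The next lemma describes the progress of one sweep, and bounds the error $C_i$ caused by the outdated gradients in \eqref{eq:q}.

\begin{lemma}\label{lem:sweep}
Under the assumptions of Theorem~\ref{thm:chain}, for every $i\ge1$,
\begin{align}
V_i+\frac\sigma2\|z_N^i-\xi_N\|^2&\le(1-\sigma)(V_{i-1}-U_i)+C_i+\sigma N\delta,\label{eq:sw1}\\
2C_i&\le\frac12(U_i+C_{i-1})+3N\delta.\label{eq:sw2}
\end{align}
\end{lemma}

\begin{proof}
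Let $e_k=\psi_k'(q_k^i)-\psi_k'(\xi_k)$. By Lemma~\ref{lem:basic}(b) and the formula for $y_k^i$ in \eqref{eq:zy},
\begin{equation}\label{eq:identity}
\begin{split}
D_k(y_k^i;\xi_k)-D_k(y_k^i;q_k^i)={}&(1-\sigma)\bigl[D_k(y_k^{i-1};\xi_k)-D_k(y_k^{i-1};q_k^i)\bigr]\\
&+\sigma\bigl[\inner{e_k}{z_k^i-\xi_k}-D_k(\xi_k;q_k^i)\bigr].
\end{split}
\end{equation}
Lemma~\ref{lem:basic}(a) and $\rho\le1$ give $D_k(\xi_k;q_k^i)\ge\|e_k\|^2/2-\delta$. Since $z_{k+1}^i-\xi_{k+1}=z_k^i-\xi_k-e_k$, it follows that
\begin{equation}\label{eq:tele}
\inner{e_k}{z_k^i-\xi_k}-D_k(\xi_k;q_k^i)\le\frac12\|z_k^i-\xi_k\|^2-\frac12\|z_{k+1}^i-\xi_{k+1}\|^2+\delta .
\end{equation}
Summing \eqref{eq:identity} over $k$ and using $z_0^i=\xi_0$ proves \eqref{eq:sw1}.

For $k$ in a block with first index $k_0$, we have $y_k^i-q_k^i=-\sigma\sum_{l=k_0}^{k-1}(g_l^i-g_l^{i-1})$. The numbers $k-k_0$ add up to at most $b^2/2$ over a block. Hence (C) and the Cauchy--Schwarz inequality give
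\[
C_i\le\frac{\rho\sigma^2b^2}4\sum_k\|g_k^i-g_k^{i-1}\|^2+N\delta .
\]
Inserting $\psi_k'(y_k^{i-1})$ between the two gradients and using Lemma~\ref{lem:basic}(a) twice, we get
\begin{equation}\label{eq:gdiff}
\sum_k\|\psi_k'(q_k^i)-\psi_k'(q_k^{i-1})\|^2\le4\rho(U_i+C_{i-1}+2N\delta).
\end{equation}
The last two inequalities and $\rho\sigma b\le1/2$ prove \eqref{eq:sw2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
The points $y_k^i$ do not change if the chain is cut after $k$ steps, so we may assume that $k=N$. Let $\Phi_i:=V_i+C_i+\|y_N^i-\xi_N\|^2/2$. By convexity,
\[
\|y_N^i-\xi_N\|^2\le(1-\sigma)\|y_N^{i-1}-\xi_N\|^2+\sigma\|z_N^i-\xi_N\|^2 .
\]
Using \eqref{eq:sw1}, then \eqref{eq:sw2}, and $\sigma\le1/2$ in both steps, we obtain
\[
\Phi_i\le(1-\sigma)(\Phi_{i-1}-C_{i-1})-\frac{U_i}2+2C_i+\frac{N\delta}2\le(1-\sigma)\Phi_{i-1}+4N\delta .
\]
Therefore $\Phi_S-4N\delta/\sigma\le(1-\sigma)^S(\Phi_0-4N\delta/\sigma)$. By (C), $\Phi_0\le\sum_{l\le N}\|y_l^0-\xi_l\|^2/2+N\delta$, and \eqref{eq:chainbound} follows.
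\end{proof}

\subsection{Randomized sweeps}\label{subsec:rand}

Assume (C) with $\rho=1$ and $\delta=0$. For an integer $m\ge1$, let
\[
b=m^2,\qquad\sigma=\frac1{8b},\qquad\tau=3\sigma m .
\]
Append steps with $\psi_k=0$ until $b$ divides $N$, and split each block into $m$ groups of $m$ indices. The procedure RPS$(m,S)$ keeps a reference point $\bar y_k^i$ and its gradient for each $k$, starting from $\bar y_k^0=y_k^0$. It differs from PS in three ways.
\begin{itemize}
\item[i)] In \eqref{eq:q} and \eqref{eq:zy}, the term $(1-\sigma)y_k^{i-1}$ is replaced by $(1-\sigma-\tau)y_k^{i-1}+\tau\bar y_k^{i-1}$. The point $y_N^i$ is not computed, and the output is $z_N^S$.
\item[ii)] Each task draws two indices $k'$ and $k''$ uniformly from each of its groups, with all draws independent. For $k$ in the group, it sets
\[
g_k^i=\psi_k'(\bar y_k^{i-1})+m\,\mathbf 1_{\{k=k'\}}\bigl[\psi_k'(q_k^i)-\psi_k'(\bar y_k^{i-1})\bigr].
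\]
\item[iii)] It sets $\bar y_{k''}^i=y_{k''}^{i-1}$ and evaluates the gradient there. The other reference points are unchanged.
\end{itemize}
A task makes $2m$ simultaneous calls. So RPS uses at most $2mS$ threads and the same number of rounds as PS. The following result is proved in Appendix~\ref{app:rand}.

\begin{proposition}\label{prop:rand}
The output of RPS$(m,S)$ satisfies
\[
\E\|z_N^S-\xi_N\|^2\le16b\,e^{-S/(16b)}\sum_k\|y_k^0-\xi_k\|^2,
\]
where the sum is over the steps of the original chain.
\end{proposition}

\section{Proofs of Theorems \ref{thm:PCS}, \ref{thm:univ} and \ref{thm:rand}}\label{sec:upper}

Multiplying $f$, $h$, $\eps$, $M_f$ and $L_f$ by $\lam$ reduces every statement to the case $\lam=1$, without changing $K$, $\beta$ or the iterates. We assume $\lam=1$ in the rest of the paper. By \eqref{eq:upper}, the CS chain satisfies (C) with $\rho=1$ and $\delta=\beta\eps/2$.

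\begin{lemma}\label{lem:guess}
The guesses \eqref{eq:guess} satisfy $\sum_{k=0}^{2T}\|y_k^0-\xi_k\|^2\le e^\Lambda\eps$.
\end{lemma}

\begin{proof}
Let $e=\psi_k'(y)-\psi_k'(x)$. By Lemma~\ref{lem:basic}(a), $\inner e{y-x}\ge D_k(y;x)\ge\|e\|^2/2-\delta$, and so $\|y-x-e\|^2\le\|y-x\|^2+2\delta$. Since $\psi_{k+2}=\psi_k$, this gives
\[
\|\xi_{k+2}-\xi_k\|^2\le\|x_1-x_0\|^2+2k\delta .
\]
By \eqref{eq:step}, $\|x_1-x_*\|^2\le d_0^2+2\delta$, and so $\|x_1-x_0\|^2\le4d_0^2+4\delta$. Thus $\|\xi_{k+2}-\xi_k\|^2\le4T(d_0^2+\eps)$ for $k\le2T-2$. Each $\xi_k-y_k^0$ is a sum of at most $T$ such differences, and it vanishes for $k=0$. The sum in the lemma is therefore at most $8T^4(d_0^2+\eps)\le e^\Lambda\eps$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:ACG}.

\begin{lemma}\label{lem:ACG}
If $\beta b\le1$, then ACG$(u_0,b,J)$ satisfies $A_J\ge\min\{J^2/8,Jb/4\}$ and
\[
\phi(\bar u_J)\le\phi(u)+\frac{\|u_0-u\|^2}{2A_J}+\frac\eps2\qquad\forall u\in\operatorname{dom}h .
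\]
\end{lemma}

\begin{proposition}\label{prop:combine}
Apply PS$(N,b,1/(2b),S)$ to the CS chain, where $N\ge2T$, $\beta b\le1$ and $S\ge2b\Lambda$. Then:
\begin{itemize}
\item[a)] $\|y_{2k}^S-x_k\|^2\le(1+16\beta bk)\eps$ for every $k\le T$;
\item[b)] if $J\ge12\sqrt T+68T/b$, the output of ACG$(y_{2T}^S,b,J)$ satisfies \eqref{eq:match}.
\end{itemize}
\end{proposition}

\begin{proof}
Statement a) follows from Theorem~\ref{thm:chain}, Lemma~\ref{lem:guess} and $(1-\sigma)^S\le e^{-\Lambda}$. It gives $\|y_{2T}^S-x_T\|^2\le17T\eps$. In b) we have $A_J\ge17T$, so Lemma~\ref{lem:ACG} with $u=x_T$ gives \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PCS}]
Let $\bar p=\min\{p,T\}$. If $b=0$, then $\bar p<2\Lambda$, so \eqref{eq:law} is of order $T$, and CS takes $2T$ rounds. Let $b\ge1$. PS uses at most $bS=2b^2\Lambda\le\bar p$ threads. The same inequality gives $S\le T/b$ and $\sqrt T\le T/b$. Hence Proposition~\ref{prop:combine} applies and proves both claims on accuracy, and the number of rounds is $\cO(T/b)$. Finally, $1/b\le2\beta+2\sqrt{2\Lambda/\bar p}$ and $1/b\le1$.
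\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Stage $R$ takes $\Theta(R)$ rounds and uses $\cO(R^2)$ threads. So it suffices to find a successful stage with $R=\cO(\min\{T,\beta T+\sqrt{T\Lambda}\})$. Every stage with $R\ge T$ succeeds because of step 2, which also settles the case $\Lambda>T$.

Let $\Lambda\le T$ and $R\ge2\beta T+2\sqrt{T\Lambda}$. Then $R\ge2\Lambda$, so there is a largest power of two $b\ge1$ with $b\le\min\{1/\beta,R/(2\Lambda)\}$. It satisfies
\[
bR\ge\min\{R/(2\beta),\ R^2/(4\Lambda)\}\ge T .
\]
Thus $T/b\le R$ and $\sqrt T\le R$, and Proposition~\ref{prop:combine}(b) applies to the run with this $b$ and $k=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $m=\lfloor\min\{(p/(64\Lambda))^{1/3},(T/\Lambda)^{1/4}\}\rfloor$. If $m=0$, the claimed bound is of order $T$ and we run CS. Otherwise, apply RPS$(m,S)$ with $S=32b\Lambda$ to the first $2T$ steps of the CS chain. Let $y$ be the result of one CS step from $z_N^S$.

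This uses at most $2mS=64m^3\Lambda\le p$ threads. Since $m^4\Lambda\le T$, it takes $\cO(T/m^2)$ rounds, which is within the claimed bound. By \eqref{eq:step} with $u=x_T$, Proposition~\ref{prop:rand} and Lemma~\ref{lem:guess},
\[
\E\,[\phi(y)-\phi(x_T)]_+\le\tfrac12\E\|z_N^S-x_T\|^2\le8b\,e^{-\Lambda}\eps\le\eps ,
\]
where the last inequality holds because $b\le T$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $\lam=1$, $h=0$ and $\bar p=\min\{p,T\}$. By \eqref{eq:Rsmall}, either $R\le\beta T/540$ or
\begin{equation}\label{eq:case}
R\le\frac T{540}\min\left\{1,\sqrt{\frac{\log K}{\bar p}}\right\}.
\end{equation}
The first case follows from a classical construction and is treated at the end. Until then we assume \eqref{eq:case} and build a convex $f$ with a $1$-Lipschitz gradient. Such an $f$ satisfies (A4) for every $\beta$.

The idea is as follows. One coordinate serves as a clock, so that gradient descent visits a sequence of \emph{sites} in order, while an oracle call sees at most one site. A set of sites, called a \emph{link}, rotates a component of the iterate into a new direction. A link with $m$ sites loses a fraction $\cO(1/m)$ of that component. The adversary places each link on sites that the method is currently neglecting. The method can force short, lossy links by concentrating its threads. So the adversary runs $R$ sequences of links, called \emph{lanes}, at different offsets, and the method cannot concentrate on all of them.

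Set
\[
b=\left\lfloor\frac T{14R}\right\rfloor,\qquad N=8Rb+5,\qquad\alpha=e^{-2}K^{-1/18},\qquad\kappa=\frac\alpha{(R+1)(R+2)} .
\]
Then $b\ge\max\{4,T/(18R)\}$ and $N+1\le T$. We write points of $\R^n$ as $x=(s,w)\in\R\times\R^{n-1}$.

\subsection{A family of smooth instances}

{\bf The clock.} Let $s_N=N/2$ and $s_{t-1}=s_t+2N-t$ for $1\le t\le N$, so that $s_0=3N^2/2$. Define affine functions
\[
\gamma_N(s)=Ns,\qquad\gamma_t(s)=\gamma_{t+1}(s)+s-\frac{s_t+s_{t+1}}2\quad(1\le t<N),
\]
and let $\bar\gamma=\max_t\gamma_t$. The slope of $\gamma_t$ is $s_{t-1}-s_t\in[N,2N]$. The difference $\gamma_t-\gamma_{t+1}$ is at least $N/2$ for $s\ge s_t$, and at most $-N/2$ for $s\le s_{t+1}$. Hence
\begin{equation}\label{eq:clock}
\gamma_t(s)\le\bar\gamma(s)-2\quad\text{if $t<N$ and $s\le s_{t+1}$, or if $t>1$ and $s\ge s_{t-1}$.}
\end{equation}
In particular, $\bar\gamma(s_t)=\gamma_t(s_t)$ for $1\le t\le N$, and $\bar\gamma(0)=0$.

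{\bf Sites, lanes and links.} The \emph{ordinary sites} are $k=1,\dots,2Rb$, and site $k$ lies in \emph{cell} $\lceil k/b\rceil$. There is one more site, $k_*=2Rb+1$. Each lane $c\in\{0,\dots,R-1\}$ consists of integers
\[
0=r_{c,0}<r_{c,1}<\dots<r_{c,m_c}=R+1,
\]
vectors $u_{c,0},\dots,u_{c,m_c}$, and links $E_{c,1},\dots,E_{c,m_c}$. The link $E_{c,j}$ is a set of sites in the cells $c+r_{c,j-1}+1,\dots,c+r_{c,j}$, and it satisfies
\begin{equation}\label{eq:linksize}
|E_{c,j}|\ge\frac{b\,d_{c,j}}2,\qquad\text{where }d_{c,j}:=r_{c,j}-r_{c,j-1}.
\end{equation}
We also use vectors $v_1,\dots,v_{R+1}$. All the vectors $u_{c,j}$ and $v_j$ together form an orthonormal system in $\R^{n-1}$. These data will be chosen in Subsection~\ref{subsec:adv}.

If $k$ is the $i$-th smallest element of $E_{c,j}$, let
\[
\nu_{c,k}=-\sin\theta\;u_{c,j-1}+\cos\theta\;u_{c,j},\qquad\text{where }\theta=\frac{i\pi}{2|E_{c,j}|}.
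\]
If $k$ belongs to no link of lane $c$, let $\nu_{c,k}=0$.

{\bf The function.} Let $u=R^{-1/2}\sum_cu_{c,m_c}$, and define
\begin{gather*}
H_k(w)=\Bigl(\sum_c\inner{\nu_{c,k}}w^2\Bigr)^{1/2}\quad(k<k_*),\qquad
H_{k_*}(w)=\Bigl[\,[\inner uw]_+-\min_j\inner{v_j}w\Bigr]_+,\\
F(w)=\kappa\max_{1\le j\le R+1}\bigl[(R+2-j)\kappa-\inner{v_j}w\bigr]_+,\qquad G(w)=2[\|w\|-1]_+ .
\end{gather*}
All these functions are convex and nonnegative. Our instance is $f=e_P$, where
\begin{equation}\label{eq:P}
P(s,w)=\max\Bigl\{F(w),\ \bar\gamma(s)+G(w),\ \max_{1\le k\le k_*}\bigl[\gamma_{4k}(s)+H_k(w)\bigr]\Bigr\},
\end{equation}
with initial point $x_0=(s_0,w_0)$ and $w_0=R^{-1/2}\sum_cu_{c,0}$. Since $H_k(w)\le2\|w\|\le G(w)+2$, relation \eqref{eq:clock} shows that
\begin{equation}\label{eq:local}
\gamma_{4k}(s)+H_k(w)\le\bar\gamma(s)+G(w)\qquad\text{whenever }s\notin(s_{4k+1},s_{4k-1}).
\end{equation}

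\begin{lemma}\label{lem:GD}
Suppose that
\begin{equation}\label{eq:loss}
\frac1R\sum_{c}\sum_{j=1}^{m_c}\frac5{b\,d_{c,j}}\le\log\frac1\alpha .
\end{equation}
Then $\min f=0$, the iterate $x_T$ minimizes $f$, and $\|x_T-x_0\|\le2T^2$.
\end{lemma}

\begin{proof}
For $1\le t\le N$, let $\hat H_t=H_{t/4}$ if $4$ divides $t$, and let $\hat H_t=0$ otherwise. Define $w_t=\prox_{\hat H_t}(w_{t-1})$. These prox maps are nonexpansive and fix $0$, so $\|w_t\|\le1$.

We first show that $F(w_N)=0$. For an ordinary site $k$, the nonzero vectors $\nu_{c,k}$ are orthonormal. So on the unit ball, $\prox_{H_k}$ removes the components along these vectors. The sites of $E_{c,j}$ therefore project the lane-$c$ component successively onto lines that turn from $u_{c,j-1}$ to $u_{c,j}$ by equal angles. With $m=|E_{c,j}|\ge2$, its length is multiplied by
\[
\cos^m\frac\pi{2m}\ge\exp\left(-\frac{\pi^2}{4m}\right)\ge\exp\left(-\frac5{b\,d_{c,j}}\right).
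\]
Here we used $\log\cos\theta\ge-\theta^2$ on $[0,\pi/4]$ and \eqref{eq:linksize}. The links of a lane are visited in order. Hence, just before site $k_*$, the current vector is $w=R^{-1/2}\sum_c\alpha_cu_{c,m_c}$, where
\[
\exp\Bigl(-\sum_j\frac5{b\,d_{c,j}}\Bigr)\le\alpha_c\le1 .
\]
By Jensen's inequality and \eqref{eq:loss}, $\bar\alpha:=\inner uw=R^{-1}\sum_c\alpha_c$ lies in $[\alpha,1]$.

Let $\bar v$ be the average of the $v_j$, let $\theta=\bar\alpha(R+1)/(R+2)$, and let $\hat w=w-\theta(u-\bar v)$. Then $\inner u{\hat w}=\inner{v_j}{\hat w}=\bar\alpha/(R+2)$ for all $j$. The linear function $\theta\inner{u-\bar v}\cdot$ lies below $H_{k_*}$, and both vanish at $\hat w$. So (M) gives $w_N=\prox_{H_{k_*}}(w)=\hat w$. Since $\bar\alpha/(R+2)\ge(R+1)\kappa$, we get $F(w_N)=0$.

The CS iterates satisfy $x_t=\prox_P(x_{t-1})$. The function $\gamma_t(s)+\hat H_t(w)$ lies below $P$, and its prox map sends $(s_{t-1},w_{t-1})$ to $(s_t,w_t)$. It agrees with $P$ at $(s_t,w_t)$, because of \eqref{eq:local}, $G(w_t)=0$, and $F(w_t)\le2\le\bar\gamma(s_t)=\gamma_t(s_t)$. By (M) and induction, $x_t=(s_t,w_t)$ for $t\le N$.

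Similarly, $[Ns]_+$ lies below $P$, its prox map sends $x_N$ to $(0,w_N)$, and $P(0,w_N)=0$. So $x_{N+1}=(0,w_N)$. As $P\ge0$, this point minimizes both $P$ and $f$, and it equals $x_T$. Its distance from $x_0$ is at most $s_0+2\le2T^2$.
\end{proof}

\subsection{The resisting oracle}\label{subsec:adv}

A query $(s,w)$ \emph{touches} site $k$ if $s\in(s_{4k+1},s_{4k-3})$. These intervals are disjoint. So the set $Q_r$ of ordinary sites touched in round $r$ has at most $p$ elements. For $0\le r'<r\le R+1$, let
\[
E_c(r',r):=\{\text{sites in the cells }c+r'+1,\dots,c+r\}\setminus\bigcup_{r'<i<r}Q_i .
\]

The adversary fixes the vectors $u_{c,0}$ in advance and opens link $1$ in every lane. We treat the output of the method as the only query of an extra round $R+1$. In round $r$, after seeing the queries, the adversary does the following.
\begin{itemize}
\item[1.] In each lane $c$, let $j$ be the open link and $r'=r_{c,j-1}$. The link is \emph{closed} if $r=R+1$, or if $r\le R$ and
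\begin{equation}\label{eq:close}
|E_c(r',r+1)|<\frac{b(r+1-r')}2 .
\end{equation}
In that case, set $r_{c,j}=r$ and $E_{c,j}=E_c(r',r)$, and open link $j+1$ if $r\le R$.
\item[2.] Choose $v_r$, and the vectors $u_{c,j}$ of the links just closed, to be orthonormal. Choose them orthogonal to all vectors chosen earlier and to the $w$-parts of all queries of rounds $1,\dots,r$.
\item[3.] If $r\le R$, answer a query that touches site $k$ with the value and gradient of $e_{\tilde P}$, where
\[
\tilde P(s,w)=\max\{F^r(w),\ \bar\gamma(s)+G(w),\ \gamma_{4k}(s)+H_k^r(w)\}.
\]
Here $F^r$ keeps only the terms $j\le r$ of $F$. For $k<k_*$, the function $H_k^r$ keeps only the terms of $H_k$ that come from closed links. Finally, $H_{k_*}^r(w)=[-\min_{j\le r}\inner{v_j}w]_+$. If the query touches no site, omit the third term of $\tilde P$.
\end{itemize}

Step 2 is possible because there are at most $R(R+2)+R+1$ vectors and $pR+1$ queries, and $n\ge T(p+T)$. Step 3 uses only data that are already fixed. Condition \eqref{eq:linksize} also holds. Indeed, a link with $d_{c,j}=1$ consists of a whole cell, and a longer link did not satisfy \eqref{eq:close} in the previous round. After round $R+1$, the adversary has therefore defined a function $f=e_P$ as in \eqref{eq:P}.

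\begin{lemma}\label{lem:consistent}
Every answer in step 3 equals the value and gradient of $f$ at the query.
\end{lemma}

\begin{proof}
Let $(s,w)$ be a query of round $r\le R$, and let $(\hat s,\hat w)=\prox_{\tilde P}(s,w)$. Clearly $\tilde P\le P$. By (M), it suffices to show that $P(\hat s,\hat w)=\tilde P(\hat s,\hat w)$.

{\it Sites that are not touched.} The function $\tilde P$ is nondecreasing and $2N$-Lipschitz in $s$, so $\hat s\in[s-2N,s]$. If the query does not touch site $k$, then $s\le s_{4k+1}$ or $s\ge s_{4k-3}\ge s_{4k-1}+2N$. In both cases $\hat s\notin(s_{4k+1},s_{4k-1})$. By \eqref{eq:local}, this site does not affect $P(\hat s,\hat w)$.

{\it The touched site.} Let $Y$ be the span of the following vectors:
\begin{itemize}
\item the $v_j$ with $j>r$;
\item the vector $u$, if the query touches $k_*$;
\item the $\nu_{c,k}$ with $k\in E_{c,j}$ and $r_{c,j}>r$, if the query touches an ordinary site $k$.
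\end{itemize}
We claim that $w\perp Y$. For the first two kinds of vectors this follows from step 2. For the third kind, note that $k\in Q_r$, while $E_{c,j}$ avoids $Q_i$ for $r_{c,j-1}<i<r_{c,j}$. Hence $r\le r_{c,j-1}$. By step 2, both $u_{c,j-1}$ and $u_{c,j}$ are then orthogonal to $w$, which proves the claim.

The vectors that appear in $F^r$ and $H_k^r$ are also orthogonal to $Y$, since a site belongs to at most one link in each lane. So projecting $\hat w$ onto $Y^\perp$ increases neither $\tilde P$ nor the distance to $w$. By uniqueness of the prox point, $\hat w\perp Y$. This gives $H_k(\hat w)=H_k^r(\hat w)$ for the touched site.

{\it The term $F$.} Let $t=\inner{v_r}{\hat w}$, and recall that $\inner{v_r}w=0$. Suppose that $t>\kappa$, and lower this coordinate of $\hat w$ to $\kappa$. This leaves $H_k^r$ unchanged, does not increase $G$, and increases $F^r$ by at most $\kappa(t-\kappa)$. It decreases $\|\hat w-w\|^2/2$ by $(t^2-\kappa^2)/2>\kappa(t-\kappa)$, which contradicts optimality. Hence $t\le\kappa$. Since $\inner{v_j}{\hat w}=0$ for $j>r$, the $r$-th term of $F(\hat w)$ is at least as large as all later terms. Thus $F(\hat w)=F^r(\hat w)$.
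\end{proof}

The next lemma is the only place where the bound $p$ on the number of threads affects the rate.

\begin{lemma}\label{lem:count}
The links chosen by the adversary satisfy \eqref{eq:loss}.
\end{lemma}

\begin{proof}
For a lane $c$, a round $i\le R$ and a site $k\in Q_i$, define the weight
\[
\omega_c(i,k):=\bigl(1+|\lceil k/b\rceil-c-i|\bigr)^{-2}.
\]
Consider a link of lane $c$ that is opened in round $r'$ and closed in round $r\le R$, and let $d=r-r'$. By \eqref{eq:close}, more than $b(d+1)/2$ sites in the cells $c+r'+1,\dots,c+r+1$ are touched in the rounds $r'+1,\dots,r$. Each corresponding pair $(i,k)$ has weight at least $(d+1)^{-2}$. Hence
\[
\sum_{i=r'+1}^r\ \sum_{k\in Q_i}\omega_c(i,k)\ge\frac b{2(d+1)}\ge\frac b{4d}.
\]
Different links of a lane use disjoint sets of rounds. There are at most $pR$ pairs $(i,k)$, and each satisfies $\sum_c\omega_c(i,k)\le\pi^2/3-1<5/2$. Therefore
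\[
\frac1R\sum_c\sum_{j<m_c}\frac1{d_{c,j}}\le\frac{10p}b .
\]
The left-hand side is also at most $R$, since $m_c\le R+1$. The last link of each lane adds at most $1$ to this average. Using $b\ge\max\{4,T/(18R)\}$ and then \eqref{eq:case}, we see that the left-hand side of \eqref{eq:loss} is at most
\[
2+\min\left\{\frac{50p}{b^2},\frac{5R}b\right\}\le2+16200\,\frac{\bar pR^2}{T^2}\le2+\frac{\log K}{18}=\log\frac1\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume first \eqref{eq:case}. Let $a=d_0/(2T^2)$. We will use the instance $a^2f(\cdot/a)$ with initial point $ax_0$. It has a $1$-Lipschitz gradient, and its CS iterates are $ax_t$. After rescaling its queries, answers and output, the given method becomes a deterministic method for $f$, and we run the adversary against it.

By Lemma~\ref{lem:consistent}, the method behaves on the final function $f$ exactly as it did against the adversary. Its output $(s,w)$ therefore satisfies $\inner{v_{R+1}}w=0$. Since $P(s',w')\ge\kappa(\kappa-\inner{v_{R+1}}{w'})$ for all $(s',w')$, we get $f(s,w)\ge\kappa^2/2$. By Lemmas~\ref{lem:GD} and~\ref{lem:count}, the scaled instance has optimal value $0$, and its $T$-th iterate is a minimizer within distance $d_0$ of the initial point. Moreover, $(R+1)(R+2)\le6R^2\le T^2/(3e^2)$, so $\kappa\ge3K^{-1/18}T^{-2}$. The error of the output on the scaled instance is thus at least
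\[
\frac{a^2\kappa^2}2\ge\frac98\cdot\frac{d_0^2K^{-1/9}}{T^8}=\frac98\cdot\frac{K^{8/9}}{T^8}\,\eps>\eps .
\]

Assume now that $R\le\beta T/540$, so that $\beta>0$. We use the construction of \cite{NY,Nem94}. Let $M=\sqrt{\beta\eps}/2$, $a=2\eps/M$, $x_0=0$, and
\[
f(x)=M\max_{1\le j\le R+1}[a-\inner{v_j}x]_+ .
\]
The oracle returns the subgradient $0$ if $f(x)=0$, and otherwise $-Mv_j$ for the smallest maximizing index $j$. For unit vectors $v_j$, conditions (A2) and (A4) hold with $(M_f,L_f)=(M,0)$.

Choose the $v_r$ orthonormal, with $v_r$ orthogonal to the queries of rounds $1,\dots,r$. The answers in round $r$ then depend only on $v_1,\dots,v_r$, so this choice is well defined. The output $y$ is orthogonal to $v_{R+1}$, and hence $f(y)\ge Ma=2\eps$.

The point $a\sum_jv_j$ has value $0$, and its squared norm is $16(R+1)\eps/\beta\le T\eps\le d_0^2$. So (A3) holds. Until a minimizer is reached, each CS step raises by $M$ one of the coordinates $\inner{v_j}x$ that is below $a$. This can happen at most $(R+1)\lceil8/\beta\rceil\le18R/\beta\le T$ times, after which the iterates stay fixed. Thus $x_T$ is a minimizer.
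\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have shown that multiple threads speed up the constant-stepsize composite subgradient method on every convex instance, by a factor that is limited only by the number of threads, the horizon, the accuracy and the nonsmoothness. For deterministic methods, in high dimension and for $K\ge T^9$, the bound \eqref{eq:law} describes this dependence up to a constant.

Several questions remain open. First, we have no matching lower bound for Theorem~\ref{thm:rand}. In particular, we do not know whether a randomized method can reach $\tilde\cO(\sqrt T)$ rounds with $\tilde\cO(T)$ oracle calls in total. Second, our upper bounds hold for all $K$, but Theorem~\ref{thm:lower} does not cover $K<T^9$. We have not tried to optimize the exponent $9$. Third, our benchmark has a stepsize that satisfies (A4). A line search may accept much longer steps, and bundle methods keep a memory of past cuts. It would be interesting to know how far threads can accelerate U-CS with an arbitrary initial stepsize, or the proximal bundle method of \cite{GLM}.

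\appendix

\section{Technical results}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:ACG}}\label{app:ACG}

For $i\le j$ we have $a_i\ge(i/j)a_j$. Hence $A_j\ge ja_j/2\ge2a_j^2$, and the first of these inequalities gives the claimed bound on $A_J$.

Let $t=\|u_j-u_{j-1}\|$, so that $\|\bar u_j-\tilde u_j\|=a_jt/A_j$. By (A4), $L_f\le1$ and $4M_f^2a_j\le\beta\eps b/2\le\eps/2$. The first inequality in \eqref{eq:upper} therefore gives
\[
A_jD_f(\bar u_j;\tilde u_j)\le2M_fa_jt+\frac{t^2}4\le4M_f^2a_j^2+\frac{t^2}2\le\frac{a_j\eps}2+\frac{t^2}2 .
\]
We use convexity and then the optimality of $u_j$, reading $A_0\phi(\bar u_0)$ as $0$:
\begin{align*}
A_j\phi(\bar u_j)-A_{j-1}\phi(\bar u_{j-1})
&\le a_j[\ell_f(u_j;\tilde u_j)+h(u_j)]+\frac{t^2}2+\frac{a_j\eps}2\\
&\le a_j\phi(u)+\frac12\|u_{j-1}-u\|^2-\frac12\|u_j-u\|^2+\frac{a_j\eps}2 .
\end{align*}
Summing over $j$ and dividing by $A_J$ proves the lemma. \qed

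\subsection{Proof of Proposition \ref{prop:rand}}\label{app:rand}

Put $q_k^0=y_k^0$. In this proof, $V_i$, $U_i$ and $C_i$ denote the expectations of the sums in \eqref{eq:VUC}. Define also
\[
W_i:=\E\sum_kD_k(\bar y_k^i;\xi_k),\qquad B_i:=\E\sum_kD_k(\bar y_k^{i-1};q_k^i),\qquad B_0:=0 .
\]
Let $\zeta_k^i:=g_k^i-\psi_k'(q_k^i)$, so that $\zeta_k^0=0$.

Fix a task $(i,j)$ and let $I$ be its block. Let $\E'$ be the expectation conditional on all earlier sweeps and on the earlier blocks of sweep $i$. This conditioning fixes $q_k^i$ for $k\in I$. The vectors $\zeta_k^i$ have conditional mean zero and are conditionally independent across groups. For every $I'\subseteq I$, Lemma~\ref{lem:basic}(a) thus gives
\begin{equation}\label{eq:var}
\E'\Bigl\|\sum_{k\in I'}\zeta_k^i\Bigr\|^2\le m\sum_{k\in I}\|\psi_k'(q_k^i)-\psi_k'(\bar y_k^{i-1})\|^2\le2m\sum_{k\in I}D_k(\bar y_k^{i-1};q_k^i).
\end{equation}

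By Lemma~\ref{lem:basic}(b), identity \eqref{eq:identity} holds with $1-\sigma$ replaced by $1-\sigma-\tau$, and with the extra term
\[
\tau\bigl[D_k(\bar y_k^{i-1};\xi_k)-D_k(\bar y_k^{i-1};q_k^i)\bigr]
\]
on its right-hand side. Applying $\E'$ replaces $z_k^i$ by $\E'z_k^i$ on that side. These conditional means satisfy \eqref{eq:tele} with $\delta=0$ for $k\in I$. At the first index of the block, $\E'z_{k_0}^i=z_{k_0}^i$. At $k_1=k_0+b$,
\[
\|\E'z_{k_1}^i-\xi_{k_1}\|^2=\E'\|z_{k_1}^i-\xi_{k_1}\|^2-\E'\Bigl\|\sum_{k\in I}\zeta_k^i\Bigr\|^2 .
\]
We sum over the block, use \eqref{eq:var}, take expectations, and sum over all blocks. This gives
\begin{equation}\label{eq:r1}
V_i+\frac\sigma2\E\|z_N^i-\xi_N\|^2\le(1-\sigma-\tau)(V_{i-1}-U_i)+\tau(W_{i-1}-B_i)+\sigma mB_i+C_i .
\end{equation}

Next, we have
\[
y_k^i-q_k^i=-\sigma\sum_{l=k_0}^{k-1}\bigl[\psi_l'(q_l^i)-\psi_l'(q_l^{i-1})\bigr]-\sigma\sum_{l=k_0}^{k-1}\zeta_l^i+\sigma\sum_{l=k_0}^{k-1}\zeta_l^{i-1}.
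\]
The squared norm of this vector is at most three times the sum of the squared norms of its three terms. We bound the first term as in Lemma~\ref{lem:sweep}, using \eqref{eq:gdiff}, and the other two by \eqref{eq:var}. Since $\sigma b=1/8$, we get
\begin{equation}\label{eq:r2}
2C_i\le6\sigma^2b^2(U_i+C_{i-1})+6\sigma^2bm(B_i+B_{i-1})\le\frac{U_i+C_{i-1}}2+\frac34\sigma m(B_i+B_{i-1}).
\end{equation}
The update of the reference points gives
\begin{equation}\label{eq:r3}
W_i=\left(1-\frac1m\right)W_{i-1}+\frac{V_{i-1}}m .
\end{equation}

Let $\eta=m(\tau+\sigma/2)\le1$ and $\Phi_i=V_i+C_i+\sigma mB_i+\eta W_i$. We have $1-\sigma-\tau\ge1/2$ and $\tau=3\sigma m$. So when \eqref{eq:r1}--\eqref{eq:r3} are combined, the coefficients of $U_i$ and $B_i$ on the right-hand side are nonpositive, and we obtain
\begin{align*}
\Phi_i+\frac\sigma2\E\|z_N^i-\xi_N\|^2
&\le\left(1-\frac\sigma2\right)V_{i-1}+\frac{C_{i-1}}2+\frac34\sigma mB_{i-1}+\left(\eta-\frac\sigma2\right)W_{i-1}\\
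&\le\left(1-\frac\sigma2\right)\Phi_{i-1}.
\end{align*}
Hence $\E\|z_N^S-\xi_N\|^2\le(2/\sigma)e^{-\sigma S/2}\Phi_0$. Finally, $\Phi_0=(1+\eta)V_0\le\sum_k\|y_k^0-\xi_k\|^2$, where the appended steps can be omitted from the sum because $D_k=0$ for them. \qed

\end{document}
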